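\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\order}{\operatorname{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Simpler Regret Proofs for Online Quantum State Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online quantum state learning, a learner predicts an $n$-qubit state in each
of $T$ rounds and is scored on an adversarially chosen measurement. Chen and
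Wang (2020) proved two regret theorems for this problem. We give short,
self-contained proofs of both, for the same algorithms and learning rates.
First, we derive the $\order(\sqrt{MT})$ bound for Regularized Follow-the-Leader
with Tsallis-2 entropy and rank-$M$ measurements from one algebraic identity,
with no optimality condition and no stability estimate. Second, we derive the
parameter-free small loss bound from $\ln x\le x-1$ and the Cauchy--Schwarz
inequality, without the Golden--Thompson inequality, data processing or matrix
derivatives. Both conclusions come out stronger. The constant in the first drops
from $2$ to $3/2$. The second loses its $\log T$ factors and becomes
$\order(\sqrt{nL^*}+n)$, where $L^*$ is the loss of the best state in hindsight.
\end{abstract}

\section{Introduction}

To verify a quantum device, one must learn something about the state it
prepares. A full description of an $n$-qubit state requires exponentially many
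copies~\cite{OW16,HHJ17}, but far fewer suffice to predict the outcomes of
measurements~\cite{Aar07,Aar18}. Aaronson, Chen, Hazan, Kale and
Nayak~\cite{ACH18} studied this prediction problem when the measurements arrive
one at a time and may be adversarial. They showed that the regret, which is the
learner's excess loss over the best fixed state, can be kept to
$\order(\sqrt{nT})$ in $T$ rounds.

Chen and Wang~\cite{CW20} proved two theorems that exploit easier data. The
first says that Regularized Follow-the-Leader (RFTL) with Tsallis-2 entropy has
regret at most $2L\lambda\sqrt T$, for $L$-Lipschitz convex losses and
measurements of Frobenius norm at most $\lambda$. The second concerns the squared
loss. It says that a doubling schedule gives regret
$\order(\sqrt{nL^*\log T}+n\log T)$ without knowledge of the best loss $L^*$,
both for Matrix Exponentiated Gradient (MEG) and for RFTL with von Neumann
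entropy. This paper is about the proofs of these two theorems. The existing
arguments rely on the following tools.
\begin{itemize}
\item For the first theorem, \cite{CW20} follows \cite{Haz16}. It combines the
be-the-leader lemma, a first-order optimality condition on the set of states, a
Bregman divergence, and a stability estimate for consecutive predictions. The
shortest general analyses we know~\cite{McM17,Ora19} replace the first step by a
telescoping decomposition of the regret. They still need a separate lemma on
constrained minimizers of strongly convex functions to bound each term. The dual
analyses~\cite{Nes09,Sha12} put that work into the smoothness of a convex
conjugate.
\item For the second theorem, \cite{CW20} follows \cite{TRW05,YFT19} and uses the
Golden--Thompson inequality, as does the usual analysis of matrix multiplicative
weights~\cite{AK16}. The other standard route invokes strong convexity of the
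negative von Neumann entropy in trace norm (see \cite{ACH18,GLWZ25}), which is
normally obtained from data processing or a Hessian computation.
\end{itemize}

Our proofs use none of these results. In each case we add a constant to the
function that the learner minimizes and show, by exhibiting a square, that its
minimum never decreases.
\begin{itemize}
\item For Tsallis-2 entropy, we evaluate this function at the \emph{midpoint} of
the prediction and an arbitrary state. One identity then gives regret at most
$\frac32L\lambda\sqrt T$. The constraint enters only through the fact that the
midpoint of two states is a state, and consecutive predictions are never
compared. (Section~\ref{sec:tsallis})
\item For the small loss bound, we pass to \emph{square roots} of states. One
elementary lemma shows that MEG and RFTL are the same algorithm and bounds their
regret at every learning rate. A geometric sum over the blocks then gives regret
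at most $7\sqrt{nL^*}+59n$. (Section~\ref{sec:small})
\end{itemize}

Several ingredients are classical. Tracking the minimum of the regularized
objective is the idea behind \cite{Nes09}, the Strong FTRL Lemma
of~\cite{McM17} and \cite[Lemma~7.1]{Ora19}, which are the closest earlier
arguments. Testing a minimizer against a midpoint comes from the usual proof of
the Hilbert projection theorem. The square root inequalities are
known~\cite{Hol72,CL14}, and we prove them in full. Doubling on the squared loss
goes back at least to~\cite{CLW96}. Our contribution is the midpoint
identity~\eqref{eq:identity}, which we have not seen used for regret bounds, and
the combination of these ingredients into complete proofs that need only basic
linear algebra.

\section{Preliminaries and Problem Description}

\paragraph{Quantum states and measurements}
Let $\cS_d$ be the compact convex set of $d\times d$ positive semidefinite
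matrices of trace one. For $n\ge1$ qubits, $d=2^n$. A two-outcome measurement is
a Hermitian matrix $E$ with $0\le E\le I$. It accepts the state $\varphi$ with
probability $\tr E\varphi$.

\paragraph{Frobenius norm}
We write $\langle X,Y\rangle=\tr X^\dagger Y$ and
$\|X\|_2^2=\langle X,X\rangle$. The inner product is real on Hermitian matrices.
Every state satisfies $\|\varphi\|_2\le1$ and $\|\sqrt\varphi\|_2=1$. If $\|A\|$
denotes the operator norm, then $\|AX\|_2\le\|A\|\,\|X\|_2$.

\paragraph{Entropies}
The Tsallis-2 entropy of a state is $S_2(\varphi)=1-\|\varphi\|_2^2$. Its von
Neumann entropy is $-\tr\varphi\ln\varphi$, with $0\ln0=0$. Its entropy relative
to a positive definite state $\omega$ is
$B(\varphi\|\omega)=\tr\varphi\ln\varphi-\tr\varphi\ln\omega$.

\paragraph{Online learning and problem set-up}
In round $t$ the learner predicts $\omega_t\in\cS_d$. The adversary then reveals
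a measurement $E_t$ and a convex loss $\ell_t$, and the learner pays
$\ell_t(\tr E_t\omega_t)$. Put
\[
L_T^*=\min_{\varphi\in\cS_d}\sum_{t=1}^T\ell_t(\tr E_t\varphi),
\qquad
\Reg_T=\sum_{t=1}^T\ell_t(\tr E_t\omega_t)-L_T^*.
\]
Let $\nabla_t=\ell_t'(\tr E_t\omega_t)E_t$, where $\ell_t'$ is a subderivative,
with $|\ell_t'|\le L$ when $\ell_t$ is $L$-Lipschitz. By convexity, every state
$\varphi$ satisfies
\begin{equation}\label{eq:linear}
\ell_t(\tr E_t\omega_t)-\ell_t(\tr E_t\varphi)
\le\langle\nabla_t,\omega_t-\varphi\rangle.
\end{equation}
Our bounds hold for each realized sequence $(E_t,\ell_t)$, so the adversary may
be fully adaptive.

\section{Learning with Tsallis-2 regularizer}\label{sec:tsallis}

\subsection{RFTL algorithm and results}

We begin with the first algorithm of~\cite{CW20}.

\begin{algorithm}[H]
\caption{RFTL with Tsallis-2 entropy and learning rate $\eta>0$}\label{alg:rftl}
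\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Predict $\omega_t=\argmin_{\varphi\in\cS_d}
\bigl\{\eta\sum_{s<t}\langle\nabla_s,\varphi\rangle-S_2(\varphi)\bigr\}$.
In particular, $\omega_1=I/d$.
\STATE Receive $E_t$ and $\ell_t$, and form $\nabla_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tsallis}
Let $L,\lambda>0$. Suppose that each $\ell_t$ is convex and $L$-Lipschitz and
that $\|E_t\|_2\le\lambda$ for all $t$. With $\eta=1/(L\lambda\sqrt T)$,
Algorithm~\ref{alg:rftl} satisfies
\[
\Reg_T\le\tfrac32L\lambda\sqrt T.
\]
\end{theorem}

This contains the bound $2L\lambda\sqrt T$ of~\cite{CW20}. The proof, in
Appendix~\ref{app:tsallis}, rests on one observation. The parallelogram law at
the midpoint of $\varphi$ and $\omega_t$ leaves the remainder
$\frac12\|\varphi-\omega_t\|_2^2$, and the terms added in round $t$ complete it
to $\frac12\|\varphi-\omega_t+\eta\nabla_t\|_2^2$.

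\begin{corollary}\label{cor:rank}
If every $E_t$ has rank at most $M$, then $\eta=1/(L\sqrt{MT})$ gives
$\Reg_T\le\frac32L\sqrt{MT}$. For arbitrary measurements this holds with $M=d$.
\end{corollary}

\begin{remark}
Projected online gradient descent attains the same rate~\cite{YJZS20,CW20,BL26}.
Bansal and Liu~\cite{BL26} obtain the better rate
$\order(L\sqrt{T\ln(1+\lambda^2)})$ by mirror descent, using uniform convexity of
Schatten norms. These algorithms make different predictions from
Algorithm~\ref{alg:rftl}, so their analyses do not prove
Theorem~\ref{thm:tsallis}. For Algorithm~\ref{alg:rftl} itself, the longer
analysis of~\cite{McM17} gives the constant $5/4$.
\end{remark}

\subsection{Approximate state prediction}

Chen and Wang also propose preparing $\omega_t$ with a variational circuit, which
can only be expected to minimize approximately. Our proof compares values of the
objective and never its derivatives, so it covers this case as well.

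\begin{proposition}\label{prop:approx}
In Theorem~\ref{thm:tsallis}, let $\omega_t$ be any state whose objective value
is within $\varepsilon_t$ of the minimum. Then
$\Reg_T\le\bigl(\frac32+\sum_{t}\varepsilon_t\bigr)L\lambda\sqrt T$.
\end{proposition}

Thus accuracy $1/(2T)$ preserves the bound $2L\lambda\sqrt T$. That accuracy of
order $1/T$ suffices is known through a comparison with the exact
minimizers~\cite[Appendix~H]{SSKM25}.

\section{Learning for small loss bounds}\label{sec:small}

We now take $d=2^n$ and $\ell_t(z)=(z-b_t)^2$, where the feedback $b_t\in[0,1]$
is arbitrary. Then $\nabla_t=2(\tr E_t\omega_t-b_t)E_t$.

\subsection{Small loss algorithm and results}

The small loss algorithm of~\cite{CW20} splits time into blocks
$\beta=1,2,\dots$, and block $\beta$ starts in round $T_\beta$.

\begin{algorithm}[H]
\caption{MEG or RFTL with von Neumann entropy, under a doubling schedule}
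\label{alg:doubling}
\begin{algorithmic}[1]
\STATE Set $\beta=1$ and $T_1=1$. For every $k\ge1$, let
$\eta_k=\min\bigl\{\sqrt{n\ln2/(2^k+1)},\,1/2\bigr\}$.
\FOR{$t=1,\dots,T$}
\STATE If $t=T_\beta$, predict $\omega_t=I/d$. Otherwise use either of the updates
\begin{align*}
\text{MEG:}\quad&\omega_t=e^{G_t}/\tr e^{G_t},
\qquad G_t=\ln\omega_{t-1}-\eta_\beta\nabla_{t-1},\\
\text{RFTL:}\quad&\omega_t=\argmin_{\varphi\in\cS_d}
\Bigl\{\eta_\beta\sum_{T_\beta\le s<t}\langle\nabla_s,\varphi\rangle
+\tr\varphi\ln\varphi\Bigr\}.
\end{align*}
\STATE Receive $E_t$ and $b_t$, and form $\nabla_t$.
\STATE If $\sum_{s=T_\beta}^t\ell_s(\tr E_s\omega_s)\ge2^\beta$, set
$T_{\beta+1}=t+1$ and increase $\beta$ by one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:small}
For any two-outcome measurements $E_t$ on $n$ qubits and any feedback
$b_t\in[0,1]$, Algorithm~\ref{alg:doubling} with either update satisfies
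\[
\Reg_T\le7\sqrt{nL_T^*}+59n.
\]
\end{theorem}

This contains the bound $\order(\sqrt{nL_T^*\log T}+n\log T)$ of~\cite{CW20}.
Setting $L_T^*=0$ gives the following.

\begin{corollary}
In the realizable case the regret is $\order(n)$, which matches the lower bound
$\Omega(n)$ stated in~\cite{ACH18}.
\end{corollary}

\begin{remark}
The range $b_t\in[0,1]$ is the convention of~\cite{ACH18}. The proof
in~\cite{CW20} uses it as we do, to bound each loss by $1$. If the losses are
bounded by $C\ge1$, our proof gives $7C\sqrt{nL_T^*}+59C^2n$. Some bound is
necessary. For $n=1$, $E_t=\proj0$ and $b_t=2^T+1$, every block lasts one round,
$L_T^*=T4^T$, and $\Reg_T\ge T2^T=\sqrt{TL_T^*}$.
\end{remark}

\subsection{Regret Analysis}

The only matrix inequality we need is the following.

\begin{lemma}\label{lem:root}
For states $\varphi,\omega$ with $\omega$ positive definite, and for
$0\le E\le I$,
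\[
\bigl(\tr E(\varphi-\omega)\bigr)^2
\le\|\sqrt\varphi-\sqrt\omega\|_2^2\le B(\varphi\|\omega).
\]
\end{lemma}

\begin{remark}
Sharper forms of the two halves appear in \cite{Hol72} and
\cite[Eq.~(2.9)]{CL14}. The outer inequality is the quantum Pinsker inequality
weakened by a factor of two, as in \cite[Corollary~7.33]{KLW}. Giving up that
factor allows each half to be proved in one display. For the second half we
expand in two eigenbases, as in the usual proof of Klein's inequality.
\end{remark}

The second half identifies the RFTL minimizer with the MEG iterate. The outer
inequality then lets us complete a square in one real variable, which bounds the
regret within a block.

\begin{lemma}\label{lem:block}
Start from $\omega_1=I/d$ and run either update for $m$ rounds with any fixed
learning rate $\eta>0$. The two updates produce the same states, and every state
$\varphi$ satisfies
\[
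\sum_{t=1}^m\bigl[\ell_t(\tr E_t\omega_t)-\ell_t(\tr E_t\varphi)\bigr]
\le\frac{n\ln2}{\eta}+\eta\sum_{t=1}^m\ell_t(\tr E_t\omega_t).
\]
\end{lemma}

It follows that block $\beta$ contributes $\order(\sqrt{n2^\beta})$ to the
regret. These bounds form a geometric series. Summing it directly, where
\cite{CW20} applies Cauchy--Schwarz across the blocks, avoids the factor
$\log T$. Appendix~\ref{app:small} contains the full proofs.

\section{Summary}

We have reproved both regret theorems of Chen and Wang by showing that the
minimum of a shifted RFTL objective never decreases. For Tsallis-2 entropy this
is the parallelogram law at a midpoint. For von Neumann entropy it follows from a
comparison of square roots of states. The algorithms are unchanged and both
bounds improve. It would be interesting to find an equally elementary proof of
the logarithmic dependence on rank in~\cite{BL26}.

\begin{thebibliography}{GLWZ25}

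\bibitem[Aar07]{Aar07}
S.~Aaronson. The learnability of quantum states.
\emph{Proc. R. Soc. A}, 463, 2007.

\bibitem[Aar18]{Aar18}
S.~Aaronson. Shadow tomography of quantum states. In \emph{STOC}, 2018.

\bibitem[ACH+18]{ACH18}
S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale, and A.~Nayak. Online learning of quantum
states. In \emph{NeurIPS}, 2018. arXiv:1802.09025.

\bibitem[AK16]{AK16}
S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite
programs. \emph{J. ACM}, 63(2), 2016.

\bibitem[BL26]{BL26}
A.~Bansal and J.~Liu. Online learning of quantum states under structure.
arXiv:2608.05740, 2026.

\bibitem[CL14]{CL14}
E.~A. Carlen and E.~H. Lieb. Remainder terms for some quantum entropy
inequalities. \emph{J. Math. Phys.}, 55, 2014. arXiv:1402.3840.

\bibitem[CLW96]{CLW96}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic loss bounds
for prediction using linear functions and gradient descent.
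\emph{IEEE Trans. Neural Networks}, 7(3), 1996.

\bibitem[CW20]{CW20}
Y.~Chen and X.~Wang. More practical and adaptive algorithms for online quantum
state learning. arXiv:2006.01013, 2020.

\bibitem[GLWZ25]{GLWZ25}
W.~Gong, T.~Li, X.~Wang, and Z.~Zhang. Instance-optimal matrix multiplicative
weight update and its quantum applications. arXiv:2509.08911, 2025.

\bibitem[Haz16]{Haz16}
E.~Hazan. Introduction to online convex optimization.
\emph{Found. Trends Optim.}, 2(3--4), 2016.

\bibitem[HHJ+17]{HHJ17}
J.~Haah, A.~W. Harrow, Z.~Ji, X.~Wu, and N.~Yu. Sample-optimal tomography of
quantum states. \emph{IEEE Trans. Inf. Theory}, 63(9), 2017.

\bibitem[Hol72]{Hol72}
A.~S. Holevo. On quasiequivalence of locally normal states.
\emph{Theor. Math. Phys.}, 13, 1972.

\bibitem[KLW]{KLW}
S.~Khatri, L.~Lami, and M.~M. Wilde. Principles of quantum communication theory:
a modern approach. arXiv:2011.04672.

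\bibitem[McM17]{McM17}
H.~B. McMahan. A survey of algorithms and analysis for adaptive online learning.
\emph{J. Mach. Learn. Res.}, 18, 2017. arXiv:1403.3465.

\bibitem[Nes09]{Nes09}
Y.~Nesterov. Primal-dual subgradient methods for convex problems.
\emph{Math. Program.}, 120, 2009.

\bibitem[Ora19]{Ora19}
F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

\bibitem[OW16]{OW16}
R.~O'Donnell and J.~Wright. Efficient quantum tomography. In \emph{STOC}, 2016.

\bibitem[Sha12]{Sha12}
S.~Shalev-Shwartz. Online learning and online convex optimization.
\emph{Found. Trends Mach. Learn.}, 4(2), 2012.

\bibitem[SSKM25]{SSKM25}
O.~Schlisselberg, U.~Sherman, T.~Koren, and Y.~Mansour. The hidden cost of
approximation in online mirror descent. arXiv:2511.22283, 2025.

\bibitem[TRW05]{TRW05}
K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated gradient updates
for on-line learning and Bregman projection.
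\emph{J. Mach. Learn. Res.}, 6:995--1018, 2005.

\bibitem[YFT19]{YFT19}
A.~Youssry, C.~Ferrie, and M.~Tomamichel. Efficient online quantum state
estimation using a matrix-exponentiated gradient method.
\emph{New J. Phys.}, 21, 2019.

\bibitem[YJZS20]{YJZS20}
F.~Yang, J.~Jiang, J.~Zhang, and X.~Sun. Revisiting online quantum state
learning. In \emph{AAAI}, 2020.

\end{thebibliography}

\appendix

\section{Analysis for Algorithm~\ref{alg:rftl}}\label{app:tsallis}

\subsection{Proof of Theorem~\ref{thm:tsallis}}

For $\varphi\in\cS_d$, let
\[
Q_t(\varphi)=\|\varphi\|_2^2+\sum_{s\le t}
\Bigl(\eta\langle\nabla_s,\varphi-\omega_s\rangle
+\tfrac12\eta^2\|\nabla_s\|_2^2\Bigr).
\]
Since $Q_{t-1}$ is $\|\cdot\|_2^2$ plus an affine function, the parallelogram law
gives
\begin{equation}\label{eq:identity}
Q_t(\varphi)=2Q_{t-1}\Bigl(\frac{\varphi+\omega_t}{2}\Bigr)-Q_{t-1}(\omega_t)
+\tfrac12\|\varphi-\omega_t+\eta\nabla_t\|_2^2.
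\end{equation}
The objective of round $t$ differs from $Q_{t-1}$ by a constant, so
$Q_{t-1}(\omega_t)=\min Q_{t-1}$. The midpoint is a state, so the right side
of~\eqref{eq:identity} is at least $\min Q_{t-1}$. As $Q_0\ge0$, induction gives
$Q_T\ge0$ on $\cS_d$. For the best state $\varphi$ in hindsight,
\eqref{eq:linear} and $Q_T(\varphi)\ge0$ yield
\[
\eta\Reg_T\le\eta\sum_{t=1}^T\langle\nabla_t,\omega_t-\varphi\rangle
\le\|\varphi\|_2^2+\tfrac12\eta^2TL^2\lambda^2\le\tfrac32.
\tag*{\qedsymbol}
\]

\subsection{Proofs of the related results}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The eigenvalues of $E_t$ lie in $[0,1]$ and at most $M$ of them are nonzero, so
we may take $\lambda=\sqrt M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Now $Q_{t-1}(\omega_t)\le\min Q_{t-1}+\varepsilon_t$, so \eqref{eq:identity}
gives $\min Q_t\ge\min Q_{t-1}-\varepsilon_t$. Hence
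$Q_T\ge-\sum_t\varepsilon_t$, and we conclude as before.
\end{proof}

\section{Analysis for Algorithm~\ref{alg:doubling}}\label{app:small}

\subsection{Proof of Lemma~\ref{lem:root}}

Let $X=\sqrt\varphi$, $Y=\sqrt\omega$ and $A=E-I/2$. Then $\|A\|\le1/2$ and
$\|X+Y\|_2\le2$. The numbers $\tr XAY$ and $\tr YAX$ are complex conjugates, and
$\tr(\varphi-\omega)=0$. Hence, by Cauchy--Schwarz,
\[
|\tr E(\varphi-\omega)|=|\tr A(X^2-Y^2)|
=\bigl|\operatorname{Re}\langle X-Y,\,A(X+Y)\rangle\bigr|\le\|X-Y\|_2.
\]
Next take spectral decompositions $\varphi=\sum_ip_i\proj{u_i}$ and
$\omega=\sum_jq_j\proj{v_j}$, omitting terms with $p_i=0$. The weights
$c_{ij}=|\langle u_i|v_j\rangle|^2$ satisfy $\sum_jc_{ij}=1$. Applying
$\ln x\le x-1$ to $x=\sqrt{q_j/p_i}$ gives
\[
B(\varphi\|\omega)=\sum_{i,j}c_{ij}\,p_i\ln\frac{p_i}{q_j}
\ge2\sum_{i,j}c_{ij}\bigl(p_i-\sqrt{p_iq_j}\bigr)
=2-2\tr XY=\|X-Y\|_2^2.
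\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:block}}

Put $r_t=\tr E_t\omega_t-b_t$, so that the learner's loss is $r_t^2$ and
$\nabla_t=2r_tE_t$. For $\varphi\in\cS_d$, let
\[
P_t(\varphi)=\tr\varphi\ln\varphi+\sum_{s\le t}
\Bigl(\eta\langle\nabla_s,\varphi-\omega_s\rangle+\eta^2r_s^2\Bigr).
\]
Let $\gamma_t$ be the state proportional to $\exp(-\eta\sum_{s<t}\nabla_s)$. Then
$\ln\gamma_t$ equals $-\eta\sum_{s<t}\nabla_s$ plus a multiple of $I$, so MEG
gives $\omega_t=\gamma_t$ by induction. For the same reason, the RFTL objective
of round $t$, the function $P_{t-1}$ and $B(\cdot\|\gamma_t)$ differ by constants
on $\cS_d$. By Lemma~\ref{lem:root}, $B(\cdot\|\gamma_t)$ is positive except at
$\gamma_t$, where it vanishes. So RFTL also gives $\omega_t=\gamma_t$, and
$P_{t-1}=\min P_{t-1}+B(\cdot\|\omega_t)$.

With $x=\tr E_t(\varphi-\omega_t)$, Lemma~\ref{lem:root} now gives
\[
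P_t(\varphi)-\min P_{t-1}=B(\varphi\|\omega_t)+2\eta r_tx+\eta^2r_t^2
\ge(x+\eta r_t)^2\ge0.
\]
Therefore $P_m(\varphi)\ge\min P_0=P_0(I/d)=-n\ln2$. Since
$\tr\varphi\ln\varphi\le0$, this implies
\[
\eta\sum_{t=1}^m\langle\nabla_t,\omega_t-\varphi\rangle
\le n\ln2+\eta^2\sum_{t=1}^mr_t^2.
\]
Divide by $\eta$ and apply~\eqref{eq:linear}. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

Write $N=n\ln2$ and $K_\beta=2^\beta+1$, and let $\varphi$ be the best state in
hindsight. The learner's loss in block $\beta$ is at most $K_\beta$, because it
is below $2^\beta$ before the last round of the block and that round adds at
most $1$.

The regret against $\varphi$ in block $\beta$ is at most $2\sqrt{NK_\beta}$. If
$\eta_\beta=\sqrt{N/K_\beta}$, this follows from Lemma~\ref{lem:block}. Otherwise
$K_\beta<4N$, and the learner's loss is itself at most
$K_\beta\le2\sqrt{NK_\beta}$.

Let round $T$ lie in block $k$. Since $K_\beta\le\frac32\,2^\beta$,
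\[
\Reg_T\le\sqrt{6N}\sum_{\beta=1}^k2^{\beta/2}
\le(2+\sqrt2)\sqrt{6\ln2}\,\sqrt{n2^k}\le7\sqrt{n2^k}.
\]
Each block $\beta<k$ has loss at least $2^\beta$, so the learner's total loss
$L_T^*+\Reg_T$ is at least $2^k-2$. Thus
\[
\Reg_T\le7\sqrt{n(L_T^*+\Reg_T+2)}.
\]
We may assume $\Reg_T>0$. For nonnegative numbers, $y^2\le ay+c$ implies
$y\le a+\sqrt c$. Hence
\[
\Reg_T\le49n+7\sqrt{n(L_T^*+2)}\le7\sqrt{nL_T^*}+59n.
\tag*{\qedsymbol}
\]

\end{document}
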